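# A Short Proof that Minimizing the Regret of an Influence Provider Is Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Minimizing Regret for the Out-of-Home Advertising Market problem (MROAM), a host assigns billboards to advertisers and incurs regret whenever an advertiser reaches fewer or more travelers than requested. Zhang, Li, Bao, Zheng and Jagadish showed that MROAM is NP-hard, and NP-hard to approximate within any constant factor. Their proof relies on the strong NP-completeness of a number-partitioning problem. We derive the theorem directly from 3SAT by one division with remainder. The proof uses their influence measure, which counts each reached traveler once. It works for every penalty ratio in $[0,1]$ and needs only one advertiser. A separate short reduction from ordinary 3-dimensional matching, with many advertisers, covers the case in which no two billboards share a traveler.

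## KEYWORDS

Billboard Allocation, Regret, NP-hardness, Inapproximability

## 1 INTRODUCTION

A billboard owner, called the host, sells influence to advertisers. Delivering too little loses payment, and delivering too much gives influence away. Zhang et al. [12] combine the two losses into one objective, the regret, and call its minimization MROAM. Their main theorem [12, Theorem 1] rules out a polynomial-time constant-factor approximation unless P = NP. This paper gives a simpler proof of that theorem. We do not treat their separate analysis of local search.

**Our Observation.** The existing proof gives the billboards disjoint audiences, so that influence is additive and allocation becomes a problem about numbers. A number $x$ then costs $x$ travelers to write down. The source problem must therefore be hard for polynomially bounded numbers, and most of the work lies in that cited fact. The model, however, lets a traveler pass several billboards. Such a traveler is reached when *at least one* of them is selected, which is exactly how a clause is satisfied.

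**Our Solution.** We turn literals into billboards and clauses into travelers. It remains to stop the host from selecting too many literals. We give every billboard an equally large private audience, so that the total influence reveals both the number of selected literals and the number of satisfied clauses. A single demand then prescribes both.

**Example 1.** *For the formula $x_1\vee x_2$, take billboards $x_1,\bar x_1,x_2,\bar x_2$ with four private travelers each. Three more travelers pass $\{x_1,\bar x_1\}$, $\{x_2,\bar x_2\}$ and $\{x_1,x_2\}$. A demand of $11=4\cdot2+3$ is met exactly only by two billboards that reach all three shared travelers, that is, by a satisfying assignment (Table 1).*

**Table 1: Some Selections in Example 1**

| Selection | $x_1$ | $x_1,\bar x_1$ | $\bar x_1,\bar x_2$ | $x_1,\bar x_2$ | $x_1,\bar x_1,x_2$ |
|---|---|---|---|---|---|
| Private + shared | $4+2$ | $8+2$ | $8+2$ | $8+3$ | $12+3$ |
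| Zero regret | No | No | No | Yes | No |

**Main Contributions.** *First*, we prove the hardness theorem in the model of [12] (Section 3) from the NP-completeness of 3SAT alone, with a single advertiser (Section 4). *Second*, the instances in [12] have disjoint audiences, although the theorem does not assert this. We recover that feature too, with many advertisers, and again without citing a strongly NP-complete number problem (Section 5). The first proof does not depend on the second.

## 2 RELATED WORK

### 2.1 Hardness of Regret Minimization

Aslay et al. [4] introduced regret minimization for social advertising and proved it inapproximable by a reduction from 3-Partition. Each number becomes a seed with that much private influence, and each part becomes an advertiser. Their argument carries over to billboards, and it is the simplest earlier proof that we know. Lakhotia and Kempe [9] likewise attribute the hardness of that model to partition problems. Zhang et al. [12] reduce from numerical 3-dimensional matching (N3DM), adding offsets to separate three classes of billboards. Later billboard studies quote their theorem [1, 2] or reuse their reduction [3]. The proofs in [3, 4, 12] all obtain inapproximability from the hardness of recognizing a zero optimum, and we keep this standard step.

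The difference lies in what must be proved beforehand. These reductions need 3-Partition or N3DM to be *strongly* NP-complete. The textbook route to 3-Partition is

$$\text{3SAT}\to\text{3-dimensional matching}\to\text{4-Partition}\to\text{3-Partition},$$

and N3DM is obtained by the same method [6, Section 4.2 and problem SP16]. The reduction to regret minimization comes on top of this chain. Section 4 replaces all of these reductions by one, which is about as short as the last one alone.

### 2.2 Hardness of Coverage Problems

Kempe et al. [8] derive the hardness of influence maximization from covering problems. Building on this, Tang and Yuan [11] prove NP-hardness with one advertiser for regret models that bound or penalize the number of seeds. MROAM has no such bound or penalty, so we must enforce the number through the demand.

The hardness of reaching an exact coverage value is not itself new. Lin and Chen [10] note that finding an induced subgraph with exactly $k$ edges is NP-hard, by a reduction from Clique. Taking complements of vertex sets makes this an exact coverage problem, so hardness for one advertiser could also be deduced from their remark. We do not use it.

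Our devices are classical. Choosing one literal from each complementary pair under a budget comes from the reduction of 3SAT to Vertex Cover [6]. Storing several counts as digits of one integer goes back to Karp's reduction to Knapsack [7]. Private audiences serve as weights in [4, 12]. Our contribution is to combine these devices into a direct proof.

## 3 PROBLEM FORMULATION

We restate the model of [12, Sections 3 and 7.1.2].

### 3.1 Preliminaries

**Billboard Influence.** The input lists a set $\mathcal U$ of billboards, located in the plane, and a database $\mathcal T$ of trajectories. Each trajectory is a finite set of points visited by one traveler. It *meets* a billboard if one of its points is within a fixed distance $\lambda>0$ of that billboard. The influence $I(B)$ of $B\subseteq\mathcal U$ is the number of trajectories meeting at least one member of $B$. We call a trajectory *private* if it meets exactly one billboard.

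The geometry imposes no restriction. Place the billboards on a line, more than $2\lambda$ apart. For any nonempty $B\subseteq\mathcal U$, choosing one point within distance $\lambda$ of each member gives a trajectory that meets exactly $B$. We therefore describe trajectories only by the billboards they meet.

**Advertiser.** Each advertiser $a_i\in\mathcal A$ has a demand $\mathcal I_i>0$ and a payment $L_i>0$.

### 3.2 Problem Definition

Fix a penalty ratio $\gamma\in[0,1]$. Assigning $S_i\subseteq\mathcal U$ to $a_i$ causes the regret

$$R(S_i)=\begin{cases}L_i\,\bigl(1-\gamma\, I(S_i)/\mathcal I_i\bigr)&\text{if } I(S_i)<\mathcal I_i,\\[2pt] L_i\,\bigl(I(S_i)/\mathcal I_i-1\bigr)&\text{otherwise.}\end{cases}$$

**Definition 3.1.** *(MROAM.) Given $\mathcal U$, $\mathcal T$ and $\mathcal A$, choose pairwise disjoint sets $S_1,\dots,S_{|\mathcal A|}\subseteq\mathcal U$ minimizing $R(S)=\sum_i R(S_i)$. Billboards may remain unassigned.*

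The first branch of the regret is always positive, since $\gamma\le1$. The second is nonnegative and vanishes only at $I(S_i)=\mathcal I_i$. Hence $R(S)\ge0$, and

$$R(S)=0\iff I(S_i)=\mathcal I_i\ \text{ for every } i.\tag{1}$$

## 4 PROBLEM HARDNESS

**Theorem 1.** *For every $\gamma\in[0,1]$, it is NP-hard to solve MROAM exactly or to approximate it within any constant factor. This holds even with one advertiser and with $|\mathcal T|$ polynomially bounded in $|\mathcal U|$.*

We use only the NP-completeness of 3SAT [5, 7]. An instance is a formula $\varphi$ on variables $x_1,\dots,x_n$, given as a set of clauses, each a set of one to three literals. The question is whether some truth assignment makes a literal true in every clause.

Add the clauses $\{x_j,\bar x_j\}$ for $j=1,\dots,n$. Every assignment satisfies them, so the answer is unchanged. Let $m$ be the resulting number of clauses, and build the following instance.

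1. Create a billboard for each of the $2n$ literals.
2. For each clause, create one trajectory that meets exactly its literals.
3. Give each billboard $m+1$ additional private trajectories.
4. Create one advertiser, with payment $1$ and demand $(m+1)n+m$.

The construction takes polynomial time. Since $m=O(n^3)$, we have $|\mathcal T|=m+2n(m+1)=O(|\mathcal U|^4)$.

**Proof.** For a set $S$ of literals, let $c(S)$ be the number of clauses that intersect it. Then

$$I(S)=(m+1)\,|S|+c(S),\qquad 0\le c(S)\le m.$$

Thus $|S|$ and $c(S)$ are the quotient and remainder of $I(S)$ on division by $m+1$. By (1),

$$R(S)=0\iff |S|=n\ \text{ and }\ c(S)=m.\tag{2}$$

We claim that the minimum regret is zero if and only if $\varphi$ is satisfiable.

**The If Direction.** The $n$ true literals of a satisfying assignment intersect all $m$ clauses. By (2), they have zero regret.

**The Only-if Direction.** Suppose $R(S)=0$. By (2), $S$ has $n$ members and intersects each of the $n$ disjoint pairs $\{x_j,\bar x_j\}$, so it contains exactly one literal from each pair. Making these literals true satisfies $\varphi$, because $S$ intersects every clause.

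**Approximation Hardness.** An algorithm that guarantees $R(S)\le\tau\cdot\mathrm{OPT}$ returns a solution of zero regret exactly when $\mathrm{OPT}=0$, and so decides whether $\varphi$ is satisfiable. This applies to every finite factor $\tau\ge1$, even one that depends on the instance. The case $\tau=1$ is exact optimization. □

## 5 HARDNESS WITH DISJOINT AUDIENCES

The theorem of [12] is now proved. This section treats the special case in which every trajectory is private, so that influence is additive.

In that case the number of advertisers must be unbounded for zero regret to be hard to recognize, unless P = NP. With $k$ advertisers, there are at most $(|\mathcal T|+1)^k$ vectors $(I(S_1),\dots,I(S_k))$. Adding the billboards one at a time lists all achievable vectors, in polynomial time for fixed $k$. This also explains why the obvious reductions from Subset Sum and Partition cannot prove Theorem 1: they would have to list exponentially many trajectories.

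**Theorem 2.** *For every $\gamma\in[0,1]$, with the number of advertisers part of the input, it is NP-hard to solve MROAM exactly or within any constant factor even if all trajectories are private, all advertisers are identical, and $|\mathcal T|$ is polynomially bounded in $|\mathcal U|$.*

We reduce from 3-dimensional matching, which is NP-complete [7]. An instance consists of disjoint sets $X_0,X_1,X_2$ of $q$ elements each, and a family $F$ of triples, each containing one element from every $X_d$. The question is whether $F$ has $q$ pairwise disjoint triples. Our construction is a pared-down version of Garey and Johnson's reduction to 4-Partition [6]. Their dummy items are unnecessary here, because billboards may remain unassigned.

Let $b=2q^2+1$. Give the elements of $X_d$ the weights $(q+1)b^d,(q+2)b^d,\dots,2q\,b^d$, and write $w(E)$ for the total weight of a set $E$ of elements.

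1. For each element $e$, create a billboard with $w(\{e\})$ private trajectories.
2. For each triple $f\in F$, create a billboard with $2b^3-w(f)$ private trajectories.
3. Create $q$ advertisers, each with payment $1$ and demand $2b^3$.

Here $|\mathcal T|\le 2b^3|\mathcal U|=O(|\mathcal U|^7)$, and the construction takes polynomial time.

**Proof.** The elements of $E\cap X_d$ contribute to $w(E)$ a multiple of $b^d$ with coefficient at most $2q^2<b$. These three coefficients are therefore the base-$b$ digits of $w(E)$, and $w(E)<b^3$.

Consider a billboard set of influence $2b^3$. It contains exactly one triple billboard, since with none its influence would be below $b^3$, and with two or more it would exceed $2b^3$. Let $f$ be that triple. The other billboards form a set $E$ of elements with $w(E)=w(f)$. Each of the three digits of $w(f)$ lies in $[q+1,2q]$. An empty $E\cap X_d$ would give digit $0$, and two or more elements would give a digit above $2q$. So $E$ has exactly one element in each $X_d$, and the digit identifies it. Hence $E=f$.

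Conversely, a triple billboard together with its three element billboards has influence $2b^3$. By (1), zero regret is therefore achievable exactly when $F$ has $q$ disjoint triples. Inapproximability follows as in Theorem 1. □

## 6 CONCLUSION

We proved the hardness and inapproximability of MROAM by one direct reduction from 3SAT. Shared trajectories express the clauses, and equal private audiences let a single demand fix the number of selected literals. Overlapping audiences thus make the problem hard with just one advertiser. With disjoint audiences and an unbounded number of advertisers, hardness follows directly from ordinary 3-dimensional matching.
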